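\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
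\newcommand{\ra}{\rangle}

\begin{document}
\sloppy

\begin{center}
{\Large\textbf{On Reflection and Optimal Control for McKean--Vlasov Stochastic Differential Equations under General Convex Law-Invariant Constraints}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study controlled McKean--Vlasov equations in $\R^d$ whose law is kept in a set $\cK$ by normal reflection. We only assume that the square integrable random variables with law in $\cK$ form a nonempty closed convex set. This covers convex domains, convex moment and risk constraints, convex-order constraints, and their intersections. The coefficients are Lipschitz. The noise is uncontrolled, may degenerate, and acts in the directions in which $\cK$ allows randomness. We prove strong existence and uniqueness, and show that the reflection consists of a deterministic convex potential and a convex wall. If the initial law has a fourth moment and the price of reflection depends only on time and on the law, an optimal relaxed control exists. It can be taken strict under Roxin's condition, and strict controls always approach its cost. Finally, every sequence of permutation-invariant convex domains in $(\R^d)^N$ containing the $N$-th power of a fixed ball has a subsequence converging to such a set $\cK$. Along it, for initial laws in $\cK$ with a fourth moment, the reflected particle systems propagate chaos and their optimal values converge.
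\end{abstract}

\textbf{AMS Subject Classification:} 93E20, 60H10, 60K35, 49J45.

\section{Introduction}

This paper concerns the control of McKean--Vlasov equations in $\R^d$ whose \emph{law} is kept by reflection in a prescribed set $\cK$ of probability measures. The state $X$ and the reflection term $K$ solve
\begin{equation}\label{main}
\begin{cases}
X_t=\xi+\displaystyle\int_0^t b(s,X_s,\cL_{X_s},u_s)\,\dd s+\int_0^t\sigma(s,X_s,\cL_{X_s})\,\dd B_s+K_t,\\[8pt]
\cL_{X_t}\in\cK\quad\text{for all }t\in[0,T],\\[4pt]
\E\displaystyle\int_s^t\la Y-X_r,\dd K_r\ra\ge0\quad\text{whenever }s\le t\text{ and }\cL_Y\in\cK .
\end{cases}
\end{equation}
Here $\cL_Y$ is the law of the random variable $Y$, $B$ is a Brownian motion, and the \emph{strict control} $u$ has values in a compact metric space $A$. The last line says that $\dd K$ is an inward normal, in $L^2$, to the set of random variables with law in $\cK$. We assume only that this set is nonempty, closed and convex.

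Suppose for instance that $\cK$ consists of the laws on $[0,\infty)$. Taking for $Y$ large multiples of indicators, and then $Y=0$, one sees that the last line means that $K$ is nondecreasing and $\int X\,\dd K=0$. This is Skorokhod's condition.

The controller minimizes
\begin{equation}\label{cost}
J=\E\left[\int_0^T f(t,X_t,\cL_{X_t},u_t)\,\dd t+\int_0^T\la c(t,\cL_{X_t}),\dd K_t\ra+g(X_T,\cL_{X_T})\right].
\end{equation}

Reflection in a fixed convex domain goes back to Tanaka \cite{Tanaka}. Sznitman \cite{Sznitman} treated McKean--Vlasov equations in smooth domains, and Adams et al.\ \cite{Adams} in general convex ones. Optimal relaxed controls are classically obtained by compactification \cite{EKNJ,HL}. Lacker \cite{Lacker} extended this method to McKean--Vlasov dynamics and proved the convergence of the $N$-agent problems. Laayoun and Missaoui \cite{LM}, whose paper is our starting point, consider reflection on the half-line with possibly degenerate noise. They obtain an optimal relaxed control, a strict one under Roxin's condition, and approximation by strict controls. Later works add jumps \cite{LuWang} or study mean field games in convex domains \cite{LM2}. In all these reflected models each agent is constrained separately.

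Constraints on the population as a whole have been handled one family at a time. Briand, Elie and Hu \cite{BEH} introduced mean reflection, where $\E h(X_t)\ge0$ is enforced by a deterministic push; see \cite{BCGL} for forward equations. Normal reflection agrees with mean reflection when $h$ is affine. It was studied by Briand, Cardaliaguet, Chaudru de Raynal and Hu \cite{BCCH} for one constraint $H(\mu)\ge0$, with $H$ smooth and of nondegenerate derivative. This is the closest earlier work. Jabir \cite{Jabir} constructed constrained diffusions by penalization, under technical conditions on the set and the initial law. Coghi et al.\ \cite{Coghi} solved the case of a state in $[0,1]$ with prescribed mean. Without noise, a general theory is due to Cavagnari, Savar\'e and Sodini \cite{CSS}, from whom we take the term \emph{totally convex}.

We solve \eqref{main} for every closed totally convex set, with no smoothness, interior point or qualification condition, and we describe its reflection term. We then prove the three statements of \cite{LM} for the cost \eqref{cost} in this generality. We also show that this class of sets is imposed by particle systems. Reflect $N$ diffusions in any permutation-invariant convex domain containing the $N$-th power of a fixed ball. Along a subsequence the domains converge to a totally convex set, and, under the assumptions of Section~\ref{sec2}, the dynamics and the optimal values converge as well. We do not treat control in the diffusion coefficient, moving constraints as in \cite{Coghi}, or nonconvex constraints such as value-at-risk bounds.

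The difficulty is that the constraint often has empty interior in $L^2$, whereas Tanaka's bound on $K$ needs an interior point. Law invariance compensates in two ways. First, it forces the set to contain an $L^\infty$ ball of its affine hull. This bounds the variation of $K$ in $L^1$, which suffices to compare two projected Euler schemes once the noise is stopped so as to have uniformly small increments. Second, it forces the projection to bring any two agents closer together. This gives moment bounds and excludes jumps.

Several ingredients are borrowed. Lemma~\ref{geom}(i) is familiar from the theory of risk measures \cite{JST}. Lemma~\ref{geom}(ii) is known from \cite{CSS}, and from \cite{GJ} for the convex order. Our scheme is Moreau's catching-up algorithm \cite{Moreau}, used for reflected equations in \cite{Slominski}, and its basic estimates follow \cite{Tanaka}. Viewing a particle system as a McKean--Vlasov equation on a finite space is an idea of Tanaka; see \cite{CDFM}. The use of cyclical monotonicity comes from optimal transport.

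Section~\ref{sec2} contains the definitions and assumptions. The results are stated in Section~\ref{sec3} and proved in Section~\ref{sec4}. The Appendix lists four quoted lemmas.

\section{Formulation of the problem, notations and assumptions}\label{sec2}

We write $\cP_2$ for the probability measures on $\R^d$ with finite second moment, and $W_2$ for the Wasserstein distance. Matrices carry the Hilbert--Schmidt norm, and $|K|_t$ is the total variation of $K$ on $[0,t]$.

\subsection{The constraint set}

\begin{definition}
A set $\cK\subset\cP_2$ is totally convex if $\cL_{\theta X+(1-\theta)Y}\in\cK$ for all $\theta\in[0,1]$ and all random variables $X,Y$, on any common probability space, with $\cL_X,\cL_Y\in\cK$.
\end{definition}

\begin{example}
Let $h:\R^d\to(-\infty,\infty]$ be convex and lower semicontinuous. Each of the following conditions on $\mu$, and any family of them, defines a closed totally convex set.
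\begin{itemize}
\item $\mu(D)=1$, for a closed convex set $D$.
\item $\int h\,\dd\mu\le0$. Families of such conditions prescribe the mean, or require $\mu$ to lie below a benchmark in the convex order.
\item A bound on a law-invariant convex lower semicontinuous risk measure, such as the expected shortfall.
\item $\iint h(x-y)\,\mu(\dd x)\mu(\dd y)\le1$. This includes bounds on the variance, on Gini's mean difference and on the diameter of the support.
\end{itemize}
\end{example}

Let $V$ be the smallest linear subspace of $\R^d$ such that $X-\E X\in V$ a.s.\ whenever $\cL_X\in\cK$. Thus $V=\R^d$ unless all measures in $\cK$ are carried by translates of one hyperplane. Our assumptions are the following.

\begin{description}
\item[(A.1)] The set $\cK$ is $W_2$-closed and totally convex, and contains the initial law $\lambda$.
\item[(A.2)] The functions $b:[0,T]\times\R^d\times\cP_2\times A\to\R^d$ and $\sigma:[0,T]\times\R^d\times\cP_2\to\R^{d\times m}$ are continuous, the columns of $\sigma$ belong to $V$, and
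\[
|b(t,x,\mu,a)-b(t,y,\nu,a)|+|\sigma(t,x,\mu)-\sigma(t,y,\nu)|\le C_1\big(|x-y|+W_2(\mu,\nu)\big).
\]
\item[(A.3)] The law $\lambda$ has a finite fourth moment. The functions $f$, $g$ and $c:[0,T]\times\cP_2\to\R^d$ are continuous, $c$ is bounded, and
\[
|f(t,x,\mu,a)|+|g(x,\mu)|\le C_2\Big(1+|x|^2+\int|y|^2\mu(\dd y)\Big).
\]
\end{description}

\begin{remark}
The condition on the columns of $\sigma$ must hold along any solution. Indeed, if $e\perp V$, then $\la e,X_t\ra$ is deterministic and has no martingale part.
\end{remark}

\subsection{Strict control}

\begin{definition}\label{strict}
An admissible strict control is a tuple $\alpha=(\Omega,\mathcal F,\mathbb F,\PP,\xi,B,u,X,K)$ in which
\begin{itemize}
\item[i)] $(\Omega,\mathcal F,\mathbb F,\PP)$ satisfies the usual conditions, $B$ is an $m$-dimensional $\mathbb F$-Brownian motion, and $\xi$ is $\mathcal F_0$-measurable with law $\lambda$;
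\item[ii)] $u$ is progressively measurable with values in $A$;
\item[iii)] $X$ and $K$ are continuous and adapted, $K_0=0$, $\E\sup_t|X_t|^2+\E|K|_T<\infty$, and \eqref{main} holds, with $Y$ ranging over the $\mathcal F$-measurable variables with law in $\cK$.
\end{itemize}
The class of these tuples is $\mathcal U$.
\end{definition}

The expectation in \eqref{main} is well defined: $K_t\in L^2$, and $\int_s^t\la X_r,\dd K_r\ra$ is integrable by It\^o's formula for $|X|^2$.

\subsection{Relaxed control}

Let $\mathcal V$ be the set of measures $q_t(\dd a)\,\dd t$ on $[0,T]\times A$, where each $q_t$ is a probability measure. It is compact and metrizable for weak convergence.

\begin{definition}
An admissible relaxed control $\mathbf r$ is a tuple as in Definition~\ref{strict}, with $u$ replaced by a progressively measurable process $q$ of probability measures on $A$. In \eqref{main} and \eqref{cost}, $b$ and $f$ are then integrated against $q_t(\dd a)$. We call $(\xi,B,q)$ the input and $(X,K)$ a solution. The class of relaxed controls is $\mathcal R$.
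\end{definition}

\subsection{The particle system}

For $x\in(\R^d)^N$ put $\mu^x=\frac1N\sum_i\delta_{x^i}$ and $|x|_N^2=\frac1N\sum_i|x^i|^2$. We consider domains satisfying
\begin{description}
\item[(D)] $D_N\subset(\R^d)^N$ is closed, convex and invariant under permutations of $x^1,\dots,x^N$. It contains $\overline B(x_0,\rho)^N$, where $x_0\in\R^d$ and $\rho>0$ do not depend on $N$.
\end{description}
Let $\Pi_N$ be the Euclidean projection on $D_N$. Take a filtered space with an $mN$-dimensional Brownian motion $(B^1,\dots,B^N)$, independent $\mathcal F_0$-measurable variables $\xi^i$ of law $\lambda$, and progressively measurable controls $q^1,\dots,q^N$. With $X^N_0=\Pi_N(\xi^1,\dots,\xi^N)$ and $\mu^N_t=\mu^{X^N_t}$, the particle system is
\begin{equation}\label{part}
\begin{cases}
\dd X^{N,i}_t=\displaystyle\int_A b(t,X^{N,i}_t,\mu^N_t,a)\,q^i_t(\dd a)\,\dd t+\sigma(t,X^{N,i}_t,\mu^N_t)\,\dd B^i_t+\dd K^{N,i}_t,\\[8pt]
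X^N_t\in D_N,\qquad\displaystyle\sum_i\int_s^t\la y^i-X^{N,i}_r,\dd K^{N,i}_r\ra\ge0\quad\text{for all }y\in D_N,\ s\le t,
\end{cases}
\end{equation}
where $K^N$ is continuous and of finite variation. This is ordinary normal reflection in $D_N$. Pathwise uniqueness is classical \cite{Tanaka}, and existence is recovered below. The cost $J_N$ is the average over $i$ of the costs \eqref{cost}, with $\mu^N_t$ in place of the law. The classes of strict and relaxed $N$-agent controls are $\mathcal U_N$ and $\mathcal R_N$.

\begin{definition}
Let $\sd_N(\nu)=\inf_{x\in D_N}W_2(\nu,\mu^x)$. For a closed set $\cK\subset\cP_2$, we write $D_N\to\cK$ if $\sd_N(\nu)\to W_2(\nu,\cK)$ for every $\nu\in\cP_2$.
\end{definition}

\section{The main results}\label{sec3}

We begin with the equation itself, then turn to the control problem, and end with particle systems.

\begin{theorem}\label{wp}
Under \textbf{(A.1)--(A.2)}, every input has a unique solution $(X,K)$. It is adapted to the augmented filtration of the input, and the law of $(\xi,B,q,X,K)$ is determined by the law of the input. If $\widetilde X$ corresponds to another initial value $\widetilde\xi$ with law in $\cK$, then
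\[
\sup_t\E|X_t-\widetilde X_t|^2\le C\,\E|\xi-\widetilde\xi|^2,
\]
where $C$ depends only on $T$ and $C_1$.
\end{theorem}

Whatever the constraint, it is enforced by only two mechanisms.

\begin{theorem}\label{structure}
Assume \textbf{(A.1)--(A.2)}. Let $\ell_t=\E|K|_t$, and let $\mathcal O_t$ be the closed convex hull of the support of $\cL_{X_t}$. Write $\dd K_t=v_t\,\dd\ell_t+\dd L_t$ for the pathwise Lebesgue decomposition of $\dd K$ with respect to $\dd\ell$.
\begin{itemize}
\item[i)] For $\dd\ell$-a.e.\ $t$ there is a deterministic, proper, lower semicontinuous convex function $\varphi_t$ on $\R^d$ such that $v_t\in-\partial\varphi_t(X_t)$ a.s.
\item[ii)] Almost surely, for $\dd|L|$-a.e.\ $t$, the point $X_t$ lies on $\partial\mathcal O_t$ and $\frac{\dd L}{\dd|L|}(t)$ is an inward normal to $\mathcal O_t$ at $X_t$.
\end{itemize}
\end{theorem}

\begin{example}
Let $d=1$, $b=0$, $\sigma=1$ and $\xi=0$.

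If $\cK=\{\mu:\int x^2\dd\mu\le1\}$, then $K_t=-\frac12\int_1^{t\vee1}X_s\,\dd s$. Indeed, this choice gives $\E X_t^2=1$ for $t\ge1$, and then $\E[(X_t-Y)X_t]\ge0$ whenever $\E Y^2\le1$. Only the potential acts.

If $\cK$ is the set of laws carried by some interval of length one, then $X$ is Brownian motion reflected in $[-\frac12,\frac12]$. Indeed, the two pushes have the same expectation $\kappa$ on $[s,t]$. For $Y\in[a,a+1]$ the expectation in \eqref{main} is therefore at least $(a+\frac12)\kappa-(a+\frac12)\kappa=0$. Only the wall acts, although $\cK$ does not prescribe its position.
\end{example}

\begin{theorem}\label{opt}
Under \textbf{(A.1)--(A.3)}, the cost $J$ attains its minimum on $\mathcal R$.
\end{theorem}

For strict optimal controls we use Roxin's condition.
\begin{description}
\item[(A.4)] The set $\{(b(t,x,\mu,a),f(t,x,\mu,a)):a\in A\}$ is convex for every $(t,x,\mu)$.
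\end{description}

\begin{corollary}\label{roxin}
Under \textbf{(A.1)--(A.4)}, the minimum is attained by a strict control.
\end{corollary}

\begin{theorem}\label{approx}
Under \textbf{(A.1)--(A.3)}, for every $\mathbf r\in\mathcal R$ there are strict controls $\alpha^j$, on the same space and with the same $\xi$ and $B$, such that $J(\alpha^j)\to J(\mathbf r)$. Hence $\inf_{\mathcal U}J=\min_{\mathcal R}J$.
\end{theorem}

\begin{remark}
The last three statements contain the results of \cite{LM}. On the half-line one has $c(t,X_t,\mu)\,\dd K_t=c(t,0,\mu)\,\dd K_t$. Boundedness of $c$ is no restriction in these statements, since all the laws $\cL_{X_t}$ lie in one compact subset of $\cP_2$.
\end{remark}

\begin{theorem}\label{domains}
Every sequence satisfying \textbf{(D)} has a subsequence that converges to a closed totally convex set containing all laws on $\overline B(x_0,\rho)$. Conversely, if $\cK$ is such a set, the domains $D_N^{\cK}=\{x:\mu^x\in\cK\}$ satisfy \textbf{(D)} and converge to $\cK$.
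\end{theorem}

\begin{theorem}\label{limit}
Assume \textbf{(A.1)--(A.3)} and \textbf{(D)}, and let $N\to\infty$ along a sequence for which $D_N\to\cK$.
\begin{itemize}
\item[i)] Let $(\xi^i,B^i,q^i)$, $i\ge1$, be independent copies of an input, and let $X^i$ be the solutions given by Theorem~\ref{wp}. Then, for each $i$,
\[
\sup_t\E|X^{N,i}_t-X^i_t|^2\to0,\qquad\sup_t|X^{N,i}_t-X^i_t|\to0\ \text{ in probability}.
\]
\item[ii)] If in addition $D_N=D_N^{\cK}$ and $\sigma$ is $\frac12$-H\"older in $t$, uniformly in $(x,\mu)$, then $\sup_t\E|X^{N,i}_t-X^i_t|^2\le CN^{-\vartheta}$. Here $\vartheta>0$ depends only on $d$, and $C$ depends on $\cK$ only through $x_0$ and $\rho$.
\item[iii)] Both $\inf_{\mathcal U_N}J_N$ and $\inf_{\mathcal R_N}J_N$ converge to $\min_{\mathcal R}J$. For asymptotically optimal $N$-agent controls, the empirical measures of $(\xi^i,B^i,q^i)_{i\le N}$ are tight, and every limit in distribution is a.s.\ the input law of an optimal relaxed control.
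\end{itemize}
\end{theorem}

\begin{remark}
The fixed ball in \textbf{(D)} cannot simply be dropped. Let $D_N$ be the $N$-th power of a planar wedge with vertex $0$ and angle $1/N$ around a fixed half-line. Take $b=0$, $\sigma=I$ and $\xi=0$. The domains converge to the set of laws on the half-line. However, $|X^{N,1}|$ is a two-dimensional Bessel process for every $N$, so $X^{N,1}$ does not converge to reflected Brownian motion on that half-line.
\end{remark}

\section{Proof of the main results}\label{sec4}

We first study the geometry of the constraint and a projected Euler scheme. On a given probability space, let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar product and norm of $L^2$. Under \textbf{(A.1)} the set $\cC=\{Y\in L^2(\Omega;\R^d):\cL_Y\in\cK\}$ is closed and convex. We write $\pi_V$ for the orthogonal projection of $\R^d$ on a subspace $V$.

\begin{lemma}\label{geom}
Under \textbf{(A.1)}, the following holds on every probability space.
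\begin{itemize}
\item[(i)] $\cC$ is stable under conditional expectations and contains the mean of $\lambda$.
\item[(ii)] The projection $\Pi$ on $\cC$ has the form $\Pi Y=T_\nu(Y)$, where the map $T_\nu$ depends only on $\nu=\cL_Y$. Moreover $|T_\nu(y)-T_\nu(y')|\le|y-y'|$ for $\nu\otimes\nu$-a.e.\ $(y,y')$.
\item[(iii)] There are $x_0\in\R^d$, $\rho>0$ and a subspace $V_0\subset\R^d$, depending only on $\cK$, with the following property. The orthogonal projection of $L^2$ given by
\[
\sQ Y=\pi_{V_0}\E Y+\pi_V(Y-\E Y)
\]
fixes every element of $\cC-x_0$, and $x_0+\sQ Y\in\cC$ whenever $|Y|\le\rho$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Y$ be a conditional expectation of $X\in\cC$, so that $\E[X|Y]=Y$. On another space, take a copy of $Y$ and variables $X_1,X_2,\dots$ that are conditionally independent given it, with the conditional law of $X$ given $Y$. Their averages have laws in $\cK$ and converge in $L^2$ to the copy of $Y$. Hence $\cL_Y\in\cK$. In particular $\cK$ contains the Dirac mass at the mean of each of its elements.

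(ii) The variable $\E[\Pi Y|Y]$ belongs to $\cC$ and is at least as close to $Y$ as $\Pi Y$, so the two coincide. Thus $\Pi Y=T_\nu(Y)$, where $T_\nu$ is the projection of the identity map on the space $(\R^d,\nu)$.

Let $Y'$ be an independent copy of $Y$ and let $F=\{|T_\nu(Y)-T_\nu(Y')|>|Y-Y'|\}$. This event is symmetric in $(Y,Y')$, so $\widetilde Y=Y'\one_F+Y\one_{F^c}$ has law $\nu$. Since $\Pi$ is nonexpansive, $\|T_\nu(Y)-T_\nu(\widetilde Y)\|\le\|Y-\widetilde Y\|$. This forces $\PP(F)=0$.

(iii) By (i), the convex set $M=\{z:\delta_z\in\cK\}$ is the set of means of elements of $\cK$. Let $V_0$ be the direction of its affine hull, and $z_0$ a point of its relative interior.

If $0\ne e\in V$, some $X$ with law in $\cK$ has $\la e,X\ra$ nonconstant. Conditioning on $\{\la e,X-\E X\ra>0\}$ and its complement gives a two-point law in $\cK$. The difference of its atoms lies in $V$ and is not orthogonal to $e$. Such differences therefore span $V$. So there are a basis $e_1,\dots,e_k$ of $V$ and two-point laws in $\cK$, with means $z_1,\dots,z_k$, such that $[z_i-e_i,z_i+e_i]$ lies between the atoms of the $i$-th law.

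If $\zeta$ is centered with values in $[-1,1]$, then $z_i+\zeta e_i$ is, on an extension of the space, a conditional expectation of a variable with the $i$-th law. Hence $z_i+\zeta e_i\in\cC$.

Put $x_0=\frac1{k+1}\sum_{i=0}^kz_i\in M$. Clearly $\sQ$ fixes $\cC-x_0$. Write $\sQ Y=y+\sum_i\zeta_ie_i$ with $y\in V_0$ and $\zeta_i$ centered. Then $x_0+\sQ Y$ is the average of $z_0+(k+1)y$ and the $k$ variables $z_i+(k+1)\zeta_ie_i$. All of them belong to $\cC$ if $|Y|\le\rho$ with $\rho$ small.
\end{proof}

We treat the two systems together, with the following conventions.

\emph{Case (M), the McKean--Vlasov equation.} We put $\bE=\E$ and $\mu[Y]=\cL_Y$. The \emph{pair space} is $\Omega\times\Omega$.

\emph{Case (P), the particle system.} We replace $\Omega$ by $\Omega\times\{1,\dots,N\}$, where the index is uniform and known at time $0$. A family $(Y^i)$ becomes the variable $Y(\omega,i)=Y^i(\omega)$. Now $\cC$ is the set of square integrable $D_N$-valued families, $\Pi$ acts by $\Pi_N$, $\bE Y=\frac1N\sum_iY^i$, and $\mu[Y]$ is the empirical measure. The pair space is $\Omega\times\{1,\dots,N\}^2$. By \textbf{(D)}, Lemma~\ref{geom}(iii) holds with $\sQ$ the identity.

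On the pair space, $Y$ and $Y'$ denote the two copies of a variable. In both cases $\Pi$ preserves $\mathcal F_t$-measurability, $\E W_2^2(\mu[Y],\mu[\widetilde Y])\le\|Y-\widetilde Y\|^2$, and
\begin{equation}\label{contr}
\bE|\Pi Y-Y_0|^2\le\bE|Y-Y_0|^2\quad(Y_0\in\cC),\qquad|\Pi Y-(\Pi Y)'|\le|Y-Y'|.
\end{equation}
In case (P), the second inequality holds because $\Pi_N$ is nonexpansive and commutes with transpositions. Averaging it over the second copy, and using the first inequality with $Y_0=x_0$, we get
\begin{equation}\label{growth}
|\Pi Y|\le|Y|+2|x_0|+2(\bE|Y|^2)^{1/2}.
\end{equation}
The constants $C$ below do not depend on the mesh, on the control or on $N$. They depend on the constraint only through $x_0$ and $\rho$.

Let $h=2^{-n}T$ and $t_k=kh$, and let $\underline t$ be the last grid time not exceeding $t$. A \emph{driver} is an It\^o process $Z_t=\int_0^t\beta_s\,\dd s+\int_0^t\gamma_s\,\dd B_s$; in case (M) the columns of $\gamma$ must lie in $V$. Define the c\`adl\`ag process $X=\Gamma^n(Z)$ by
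\[
X_0=\Pi\xi,\qquad X_t=X_{\underline t}+Z_t-Z_{\underline t},\qquad X_{t_k}=\Pi X_{t_k-}.
\]

\begin{lemma}\label{linear}
Suppose that $\|\xi\|,\|\beta_t\|,\|\gamma_t\|\le\Lambda$. Let $X=\Gamma^n(Z)$ and $K=X-X_0-Z$. With constants depending also on $\Lambda$, the following holds.
\begin{itemize}
\item[(i)] If $\widetilde X$ is built on the same grid from $\widetilde\xi$ and $\widetilde Z$, then
\[
\|X_t-\widetilde X_t\|^2\le e^T\Big(\|\xi-\widetilde\xi\|^2+\int_0^t\big(\|\beta_s-\widetilde\beta_s\|^2+\|\gamma_s-\widetilde\gamma_s\|^2\big)\dd s\Big).
\]
Also $\|X_t\|\le C$, and $\|X_t-X_s\|^2\le C(t-s)$ if $s\le t$ and $s$ is a grid time.
\item[(ii)] $\E|K|_T\le C$.
\item[(iii)] If moreover $\E|\beta_t|^4+\E|\gamma_t|^4\le\Lambda$, then $\sup_t\|\Gamma^n(Z)_t-\Gamma^{n'}(Z)_t\|^2\le Ch^{1/3}$ for all $n'\ge n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The norm $\|X_t-\widetilde X_t\|$ does not increase at grid times. Between them, apply It\^o's formula and Gronwall's lemma. For the other two bounds, compare $X$ with the constant processes $x_0$ and, from time $s$ on, $X_s$.

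(ii) The jump $\eta=K_t-K_{t-}$ at a grid time satisfies
\begin{equation}\label{normal}
(\eta,Y-X_t)\ge0\qquad\text{for all }Y\in\cC.
\end{equation}
Take $Y=x_0-\rho\,\sQ(\sQ\eta/|\sQ\eta|)$, with $0/0=0$. This gives
\[
2\rho\,\E|\sQ\eta|\le2(\eta,x_0-X_t)\le\|X_{t-}-x_0\|^2-\|X_t-x_0\|^2.
\]
Between grid times, $\|X_t-x_0\|^2$ has a bounded derivative. So the right sides have a bounded sum. Next, $\sQ$ fixes both $X_t-X_{t-h}$ and $\int_{t-h}^t\gamma\,\dd B$. Hence $\eta-\sQ\eta=-(I-\sQ)\int_{t-h}^t\beta_s\,\dd s$, which has norm at most $\Lambda h$.

(iii) Suppose first that $|Z_t-Z_{\underline t}|\le\delta$ for all $t$, a.s. Let $\widehat X=\Gamma^{n'}(Z)$, with reflection term $\widehat K$. The difference $\widehat X-X=\widehat K-K$ moves only at fine grid times. At such a time $t$, its squared norm increases by at most
\[
2(\widehat X_t-X_t,\widehat K_t-\widehat K_{t-})+2(X_t-\widehat X_t,K_t-K_{t-}).
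\]
The second term is nonpositive by \eqref{normal}, since $\widehat X_t\in\cC$. In the first term, $X_t$ is within $\delta$ of $X_{\underline t}\in\cC$, so this term is at most $2\delta\,\E|\widehat K_t-\widehat K_{t-}|$. By (ii), $\|\widehat X_t-X_t\|^2\le C\delta$.

In general, let $\tau_k$ be the first time after $t_k$ at which $|Z_t-Z_{t_k}|=\delta$. Define $\widetilde Z$ by multiplying $\beta_t$ and $\gamma_t$ by $\one_{t<\tau_k}$ on $[t_k,t_{k+1})$. The first case applies to $\widetilde Z$. By the Burkholder--Davis--Gundy inequality, $\PP(\tau_k\le t_{k+1})\le Ch^2\delta^{-4}$. The Cauchy--Schwarz inequality then gives
\[
\|\beta_t-\widetilde\beta_t\|^2+\|\gamma_t-\widetilde\gamma_t\|^2\le Ch\delta^{-2}.
\]
Using (i) on both grids, we obtain the bound $C(\delta+h\delta^{-2})$. Choose $\delta=h^{1/3}$.
\end{proof}

The \emph{scheme} is the process $X^n=\Gamma^n(Z^n)$, where $Z^n$ is defined step by step through
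\[
\beta^n_t=\int_Ab\big(t,X^n_{\underline t},\mu[X^n_{\underline t}],a\big)\,q_t(\dd a),\qquad\gamma^n_t=\sigma\big(\underline t,X^n_{\underline t},\mu[X^n_{\underline t}]\big).
\]
We put $K^n=X^n-X^n_0-Z^n$. By \textbf{(A.2)} and compactness of $A$, the coefficients have linear growth.

For an adapted c\`adl\`ag process $X$ and an It\^o process $Z$, set
\[
S[X,Z]_t=|X_0|^2+2\int_0^t\la X_{r-},\dd Z_r\ra+[Z]_t,
\]
where $[Z]$ is the trace of the quadratic variation. If $X-Z$ is constant between grid times, It\^o's formula gives
\begin{equation}\label{jumps}
|X_t|^2-S[X,Z]_t=\sum_{0<t_k\le t}\big(|X_{t_k}|^2-|X_{t_k-}|^2\big).
\end{equation}

\begin{lemma}\label{moments}
For $p\in\{2,4\}$ we have $\E\sup_t|X^n_t|^p\le C(1+\E|\xi|^p)$. If $\lambda$ has a fourth moment, then
\begin{equation}\label{kolm}
\E\big(\bE|X^n_t-X^n_s|^2\big)^2\le C(t-s)^2\qquad\text{for grid times }s\le t.
\end{equation}
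\end{lemma}

\begin{proof}
Suppose $\E|\xi|^p<\infty$ and let $a(t)=\E\sup_{r\le t}|X^n_r|^p$. This is finite by \eqref{growth}. From \eqref{contr} and \eqref{jumps},
\[
|X^n-X^{n\prime}|^2\le S[X^n-X^{n\prime},Z^n-Z^{n\prime}],\qquad\bE|X^n-x_0|^2\le\bE\,S[X^n-x_0,Z^n].
\]
In the last expression the martingale term vanishes in case (M). In case (P) its bracket is at most $4\int\bE|X^n_r-x_0|^2\,\bE|\gamma^n_r|^2\,\dd r$. The inequalities of Burkholder--Davis--Gundy and Young, and linear growth, give
\[
\E\sup_{r\le t}|X^n_r-X^{n\prime}_r|^p+\E\sup_{r\le t}\big(\bE|X^n_r-x_0|^2\big)^{p/2}\le C\Big(1+\E|\xi|^p+\int_0^ta(s)\,\dd s\Big).
\]
By Jensen's inequality, the first term controls $X^n-\bE X^n$ and the second controls $\bE X^n$. Gronwall's lemma now bounds $a$.

In case (M), \eqref{kolm} is contained in Lemma~\ref{linear}(i). In case (P), let $\phi(t)$ be its left side, considered for all $t\ge s$. It is bounded and does not increase at grid times. Between them, It\^o's formula and H\"older's inequality give $\phi'\le C\phi^{1/2}$. Since $\phi(s)=0$, the claim follows.
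\end{proof}

We shall use the following elementary fact.
\begin{description}
\item[(U)] Let $F(z,y,\mu)$ be continuous, with $z$ in a compact metric space and with at most quadratic growth in $(y,\mu)$. Consider variables $Y,\widetilde Y$ whose fourth moments are below a fixed bound. Then $F(z,Y,\mu[Y])-F(\widetilde z,\widetilde Y,\mu[\widetilde Y])$ is uniformly small in $L^1$ when $\|Y-\widetilde Y\|$ is small and the possibly random points $z,\widetilde z$ are uniformly close.
\end{description}
Indeed, these variables are bounded in $L^2$. With probability close to one their arguments lie in a fixed compact set, because $\{\mu:\int|y|^4\dd\mu\le R\}$ is compact in $\cP_2$. The same holds with finitely many variables in place of $Y$.

\begin{lemma}\label{cauchy}
The sequences $X^n_t$ and $K^n_t$ are Cauchy in $L^2$, uniformly in $t$. If $\lambda$ has a fourth moment, then for $n'\ge n$
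\[
\sup_t\big(\|X^n_t-X^{n'}_t\|^2+\|K^n_t-K^{n'}_t\|^2\big)\le C\big(h^{1/3}+\varpi(h)\big).
\]
Here $\varpi(h)\to0$, and $\varpi$ depends neither on the control nor on $N$. One can take $\varpi(h)=h$ if $\sigma$ is uniformly $\frac12$-H\"older in $t$.
\end{lemma}

\begin{proof}
Suppose that $\lambda$ has a fourth moment. Use \textbf{(A.2)}, Lemma~\ref{linear}(i), and \textbf{(U)} for the function $|\sigma(t,y,\mu)-\sigma(t',y,\mu)|^2$. They give
\[
\|\beta^n_s-\beta^{n'}_s\|^2+\|\gamma^n_s-\gamma^{n'}_s\|^2\le C\big(\|X^n_s-X^{n'}_s\|^2+h+\varpi(h)\big).
\]
Insert $\Gamma^{n'}(Z^n)$ between $X^n$ and $X^{n'}$. Parts (iii) and (i) of Lemma~\ref{linear} yield
\[
\|X^n_t-X^{n'}_t\|^2\le C\big(h^{1/3}+\varpi(h)\big)+C\int_0^t\|X^n_s-X^{n'}_s\|^2\,\dd s.
\]
Gronwall's lemma gives the bound for $X^n$, and then for $Z^n$ and $K^n$.

For a general $\xi\in L^2$, replace $\xi$ by $\xi\one_{|\xi|\le R}$. By Lemma~\ref{linear}(i) and Gronwall's lemma, this changes $X^n_t$ and $K^n_t$ by at most $C\|\xi\one_{|\xi|>R}\|$, for every $n$. The first part applies to the truncated variable, since it did not use that the law of $\xi$ lies in $\cK$.
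\end{proof}

\subsection{Proof of Theorem \ref{wp}}

\begin{proof}[Existence]
We work in both cases, so that \eqref{part} is solved at the same time.

\textbf{Step 1: the limit.} Let $X_t$ and $K_t$ be the $L^2$ limits of $X^n_t$ and $K^n_t$. By Lemma~\ref{linear}(i), $X_t\in\cC$ and $\|X_t-X_s\|^2\le C|t-s|$. The processes $\beta^n$ and $\gamma^n$ converge in $L^2(\dd t\otimes\PP)$ to
\[
\beta_t=\int_Ab(t,X_t,\mu[X_t],a)\,q_t(\dd a),\qquad\gamma_t=\sigma(t,X_t,\mu[X_t]).
\]
With the corresponding driver $Z$ we have $X_t=X_0+Z_t+K_t$.

By Lemma~\ref{linear}(ii), $\sum_k\E|K_{t_{k+1}}-K_{t_k}|\le C$ on every dyadic grid. By monotone convergence, the variation of $K$ along dyadic times is integrable. Since $K$ is continuous in $L^2$, its right limits along dyadic times form a c\`adl\`ag modification with $\E|K|_T\le C$. We use this modification. Then $X$ is c\`adl\`ag and a.s.\ does not jump at any fixed time. By Fatou's lemma, $X$ inherits the bounds of Lemma~\ref{moments}, with \eqref{kolm} valid for all $s\le t$.

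\textbf{Step 2: a monotone process.} We have
\begin{equation}\label{stochint}
\int_0^T|(\gamma^n_t)^*X^n_t-\gamma_t^*X_t|^2\dd t\le2\sup_t|X^n_t|^2\int_0^T|\gamma^n_t-\gamma_t|^2\dd t+2\sup_t|\gamma_t|^2\int_0^T|X^n_t-X_t|^2\dd t,
\end{equation}
and the right side tends to $0$ in probability. Hence $S[X^n,Z^n]\to S[X,Z]$ uniformly in probability. The expectations converge too, because the stochastic integrals are martingales and the other terms converge in $L^1$. The same argument applies on the pair space. By \eqref{contr} and \eqref{jumps} we conclude that
\begin{equation}\label{mono}
S[X-X',Z-Z']-|X-X'|^2\quad\text{is a.s.\ nondecreasing.}
\end{equation}

\textbf{Step 3: continuity.} Case (P) is only needed under \textbf{(A.3)}, and there continuity follows from \eqref{kolm} and Kolmogorov's criterion.

In case (M), suppose that $X$ jumps with positive probability. Then there are rational $s$, $a\in\mathbb Q^d$ and $\varepsilon>0$ such that, with $\tau=\inf\{t\ge s:|X_t-a|>\varepsilon\}$, the event
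\[
G=\{s<\tau\le T,\ |X_\tau-a|>3\varepsilon\}
\]
has positive probability. On $G$, the time $\tau$ is a jump time. As there are no fixed jumps, $\tau\ne\tau'$ a.s.\ on $G\times G$. On this event $|X-X'|$ is at most $2\varepsilon$ just before $\tau\wedge\tau'$, and exceeds $2\varepsilon$ at that time. But \eqref{mono} excludes upward jumps of $|X-X'|$, since $S$ is continuous. So $X$ and $K$ are continuous.

\textbf{Step 4: the reflection condition.} Let $Y\in\cC$ and $s\le t$. Sum the first inequality in \eqref{contr} over the grid times in $(s,t]$ and use \eqref{jumps}:
\[
\bE\Big[\big(|X^n|^2-S[X^n,Z^n]\big)\Big|_s^t-2\la Y,K^n_t-K^n_s\ra\Big]\le0.
\]
By Step 2 we may pass to the limit. By Step 3 and It\^o's formula, $|X_t|^2-S[X,Z]_t=2\int_0^t\la X_r,\dd K_r\ra$. Therefore $\bE\int_s^t\la Y-X_r,\dd K_r\ra\ge0$.

In case (M) this is \eqref{main}. In case (P), countably many constant points $Y\in D_N$ and rational times give \eqref{part}. By Lemma~\ref{geom}(ii), the scheme in case (M) is an adapted function of the input, and this function depends only on the law of the input. This proves the assertions on adaptedness and on the joint law.
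\end{proof}

For uniqueness we want to test one solution against another. The variation of $K$ is only known to be integrable, so we need a truncation that stays inside $\cC$.

\begin{lemma}\label{test}
Let $R\ge0$ be integrable. There are events $G_j$ with $\PP(G_j)\to1$ and the following property. If $(X,K)$ is a solution, and $Y$ is a continuous process, adapted or not, with $Y_r\in\cC$ and $|Y_r|\le R$ for all $r$, then
\[
\liminf_j\E\Big[\one_{G_j}\int_s^t\la Y_r-X_r,\dd K_r\ra\Big]\ge0.
\]
\end{lemma}

\begin{proof}
Fix $R_0$ with $\PP(R\le R_0)>0$. The space carries a Brownian motion, so it has no atoms. Choose $F_j\subset\{R\le R_0\}$ with $0<\PP(F_j)\le1/j$, and $R_j\ge j$ with $\E[R\one_{R>R_j}]\le\PP(F_j)$. Put $G_j^c=F_j\cup\{R>R_j\}$. Then $\E[R\,|\,G_j^c]\le R_0+1$.

The process $Y^j_r=Y_r\one_{G_j}+\E[Y_r|G_j^c]\one_{G_j^c}$ is bounded and continuous, and $Y^j_r\in\cC$ by Lemma~\ref{geom}(i). Riemann sums and dominated convergence give $\E\int_s^t\la Y^j_r-X_r,\dd K_r\ra\ge0$. The contribution of $G_j^c$ to this expectation is at most
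\[
\E\Big[\one_{G_j^c}\Big((R_0+1)|K|_T+\Big|\int_s^t\la X_r,\dd K_r\ra\Big|\Big)\Big],
\]
which tends to $0$.
\end{proof}

\begin{proof}[Uniqueness and stability]
Let $(X,K)$ and $(\widetilde X,\widetilde K)$ be solutions with the same $B$ and $q$. Apply Lemma~\ref{test}, with $R=\sup_t(|X_t|+|\widetilde X_t|)$, to each solution tested against the other. Adding, we get
\[
\limsup_j\E\Big[\one_{G_j}\int_0^t\la X_r-\widetilde X_r,\dd K_r-\dd\widetilde K_r\ra\Big]\le0.
\]
The integral is an integrable random variable, by It\^o's formula for $|X-\widetilde X|^2$. So its expectation is nonpositive. The same formula and \textbf{(A.2)} now give
\[
\|X_t-\widetilde X_t\|^2\le\|\xi-\widetilde\xi\|^2+C\int_0^t\|X_s-\widetilde X_s\|^2\,\dd s,
\]
with $C$ depending only on $C_1$. Gronwall's lemma ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{structure}}

\begin{proof}
Let $(X^i,K^i)$, $1\le i\le p$, be the independent copies of the solution on $\Omega^p$, and put $X^{p+1}=X^1$. Each copy is a solution on $\Omega^p$, because by Lemma~\ref{geom}(ii) the scheme does not change when the space is enlarged. Fix $s<t$ and $R>0$, and set
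\[
\Sigma=\sum_{i=1}^p\int_s^t\la X^{i+1}_r-X^i_r,\dd K^i_r\ra,\qquad F=\Big\{\Sigma<0,\ \max_i\sup_r|X^i_r|\le R\Big\}.
\]
The event $F$ is invariant under cyclic permutations of the copies. Hence $Y_r=X^2_r\one_F+X^1_r\one_{F^c}$ has the law of $X_r$. As $Y-X^1$ is bounded, Lemma~\ref{test} and cyclic invariance give
\[
\E[\one_F\Sigma]=p\,\E\int_s^t\la Y_r-X^1_r,\dd K^1_r\ra\ge0.
\]
So $\PP(F)=0$. Varying $s$, $t$ and $R$, we find that a.s.
\begin{equation}\label{cyc}
\sum_{i=1}^p\la X^{i+1}_r-X^i_r,\dd K^i_r\ra\quad\text{is a nonnegative measure.}
\end{equation}

i) Choose $v$ jointly measurable. The density of \eqref{cyc} with respect to $\dd\ell$ is $\sum_i\la X^{i+1}_t-X^i_t,v^i_t\ra$. By Fubini's theorem, for $\dd\ell$-a.e.\ $t$ this sum is a.s.\ nonnegative for every $p$. For such $t$, the support of the law of $(X_t,-v_t)$ is cyclically monotone. Lemma~\ref{rock} provides $\varphi_t$.

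ii) Take $p=2$ and fix the first coordinate $\omega$. The measure $\dd L(\omega)$ is carried by a $\dd\ell$-null set $\mathcal N$. By the definition of $\ell$, the measure $\dd|K|(\omega')$ does not charge $\mathcal N$ for a.e.\ $\omega'$. Restrict \eqref{cyc} to $\mathcal N$ and use Fubini's theorem. For a.e.\ $\omega$ and $\dd|L|(\omega)$-a.e.\ $t$ we obtain
\[
\Big\la y-X_t(\omega),\frac{\dd L}{\dd|L|}(t,\omega)\Big\ra\ge0
\]
for $\cL_{X_t}$-a.e.\ $y$, and hence for all $y\in\mathcal O_t$. Finally, almost every path belongs to the support of the law of $X$ in $C([0,T],\R^d)$. Such a path satisfies $X_t\in\mathcal O_t$ for all $t$. This proves ii).
\end{proof}

\subsection{Proof of Theorems \ref{opt} and \ref{approx} and of Corollary \ref{roxin}}

From now on \textbf{(A.3)} holds. For $n_0\le n$ let $s_j=j2^{-n_0}T$ and $\mu^n_s=\mu[X^n_s]$. The \emph{discrete cost} is
\begin{align*}
\widehat J=\bE\Big[&\sum_j\int_{s_j}^{s_{j+1}}\!\!\int_Af(t,X^n_{s_j},\mu^n_{s_j},a)\,q_t(\dd a)\,\dd t\\
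&+\sum_j\la c(s_j,\mu^n_{s_j}),K^n_{s_{j+1}}-K^n_{s_j}\ra+g(X^n_T,\mu^n_T)\Big].
\end{align*}
It is a number in case (M). In case (P) it is a random variable, which we denote by $\widehat J_N$; it is bounded in $L^2$ uniformly in $N$.

\begin{lemma}\label{disc}
For every $\varepsilon>0$ there are $n_0\le n$ such that $|J-\widehat J|\le\varepsilon$ for all controls and, under \textbf{(D)}, $|J_N-\E\widehat J_N|\le\varepsilon$ for all $N$ and all controls.
\end{lemma}

\begin{proof}
Put $\mu_t=\mu[X_t]$. The reflection cost equals $\E\int\la c(t,\mu_t),\dd\bE K_t\ra$. We claim that the variation of $\bE K$ is uniformly bounded in $L^2$. In case (M) it is deterministic and at most $\E|K|_T$. In case (P), test \eqref{part} on each interval $[s,t]$ of a partition with $y^i=x_0-\rho(K^i_t-K^i_s)/|K^i_t-K^i_s|$. This gives
\[
2\rho\,\bE|K|_T\le2\,\bE\int_0^T\la x_0-X_t,\dd K_t\ra\le\bE\,S[X-x_0,Z]_T,
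\]
and the right side is bounded in $L^2$ by Lemma~\ref{moments}.

By \eqref{kolm}, $\E W_2^4(\mu_t,\mu_s)\le C|t-s|^2$. Together with the fourth moment bound, Kolmogorov's criterion shows that the paths $t\mapsto\mu_t$ form a tight family in $C([0,T],\cP_2)$. So the oscillation of the bounded process $c(t,\mu_t)$ over intervals of length $2^{-n_0}T$ tends to $0$ in $L^2$, uniformly.

Freezing $c(t,\mu_t)$ at the times $s_j$ therefore produces a uniformly small error when $n_0$ is large. By \textbf{(U)}, the same is true when $(X_t,\mu_t)$ is frozen in $f$. Once $n_0$ is fixed, Lemma~\ref{cauchy} and \textbf{(U)} allow us to replace $(X,K)$ by $(X^n,K^n)$ for large $n$.
\end{proof}

Let $\mathsf E=\R^d\times C([0,T],\R^m)\times\mathcal V$, with points $e=(\xi,B,q)$. Fix $n$ and put
\[
w(e)=(1+|\xi|)\big(1+\sup_t|B_t|\big)^{2^n}.
\]
The recursion defining the scheme involves no stochastic integral. It makes sense on $(\mathsf E,P)$ for every probability measure $P$ with $\int w^4\dd P<\infty$, as the next proof shows. Let $\Theta(P)$ be the resulting law of $(e,(X^n_{t_k},K^n_{t_k})_k)$, and $\widehat J(P)$ the discrete cost.

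\begin{lemma}\label{cont}
If $P_j\to P$ weakly and $\sup_j\int w^4\dd P_j<\infty$, then $\Theta(P_j)\to\Theta(P)$ weakly, the fourth moments of $X^n_{t_k}$ and $K^n_{t_k}$ stay bounded, and $\widehat J(P_j)\to\widehat J(P)$.
\end{lemma}

\begin{proof}
We use only \eqref{growth} and the following property of the projection:
\begin{equation}\label{star}
\cL_{Y_j}\to\nu\ \text{ in }W_2\quad\Longrightarrow\quad\cL_{(Y_j,\Pi Y_j)}\to\nu\circ(\mathrm{id},T_\nu)^{-1}.
\end{equation}
This property follows from Lemma~\ref{geom}(ii) and nonexpansiveness, applied to optimal couplings.

By \eqref{growth} and induction, $|X^n_{t_k-}|+|X^n_{t_k}|\le C'(1+|\xi|)(1+\sup_t|B_t|)^k$, with $C'$ independent of $j$. This gives the moment bounds.

Suppose that the joint laws converge up to step $k$. Then $\mu^n_{t_k}$ converges in $W_2$. The variable $X^n_{t_{k+1}-}$ is a continuous function of $(e,X^n_{t_k},\mu^n_{t_k})$, so it can be added to the convergent vector. Its law converges in $W_2$ to some $\nu$. By \eqref{star}, every limit point of the next joint law satisfies $X^n_{t_{k+1}}=T_\nu(X^n_{t_{k+1}-})$, which identifies it. The initial step is the same, and $K^n$ is the sum of the jumps of $X^n$. The costs converge by continuity, quadratic growth and the moment bounds.
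\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Let $\mathcal A$ be the set of laws of inputs. A law $P$ on $\mathsf E$ belongs to $\mathcal A$ exactly when its $(\xi,B)$-marginal is the product of $\lambda$ and Wiener measure, and
\begin{equation}\label{compat}
\int\phi\big(\xi,B_{\cdot\wedge s},\one_{[0,s]}q\big)\,\psi(B_t-B_s)\,\dd P=0
\end{equation}
for all $s<t$ and all bounded continuous $\phi,\psi$ with $\psi$ centered under $N(0,(t-s)I)$. Countably many of these identities suffice. The conditions are closed, and $\mathcal V$ is compact, so $\mathcal A$ is compact.

By Theorem~\ref{wp}, $J$ is a function on $\mathcal A$. The integral $\int w^4\dd P$ is finite and constant on $\mathcal A$. By Lemmas~\ref{disc} and~\ref{cont}, $J$ is a uniform limit of continuous functions. Thus $J$ is continuous on $\mathcal A$ and attains its minimum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{roxin}]
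Take an optimal relaxed control. The set in \textbf{(A.4)} is compact and convex, so it contains the $q_t$-average of $(b,f)(t,X_t,\cL_{X_t},\cdot)$. By Lemma~\ref{select}, this average equals $(b,f)(t,X_t,\cL_{X_t},u_t)$ for a progressively measurable $u$. The same pair $(X,K)$ solves \eqref{main} with $u$, at the same cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Let $u^j$ be given by Lemma~\ref{chatter}, and let $\alpha^j$ be the strict controls obtained from Theorem~\ref{wp}. Their input laws converge to that of $\mathbf r$, and $J$ is continuous on $\mathcal A$.
\end{proof}

\subsection{Proof of Theorem \ref{domains}}

\begin{proof}
The functions $\sd_N$ are $1$-Lipschitz on the separable space $\cP_2$ and vanish at $\delta_{x_0}$. Along a subsequence they converge pointwise to a $1$-Lipschitz function $\sd$. The set $\cK=\{\sd=0\}$ is closed and contains all laws on $\overline B(x_0,\rho)$. Moreover $\sd\le W_2(\cdot,\cK)$.

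Between two empirical measures of $N$ points, some optimal coupling is a permutation. By the symmetry of $D_N$,
\[
\sd_N(\mu^x)=|x-\Pi_Nx|_N,
\]
which is a convex function of $x$. Approximating the joint law of a pair $(X,Y)$ in $W_2$ by empirical measures, we obtain
\[
\sd(\cL_{\theta X+(1-\theta)Y})\le\theta\,\sd(\cL_X)+(1-\theta)\,\sd(\cL_Y).
\]
So $\cK$ is totally convex.

Let $\nu\in\cP_2$, take any $x_N$ with $\mu^{x_N}\to\nu$ in $W_2$, and put $y_N=\Pi_Nx_N$. By \eqref{growth}, $|y^i_N|\le|x^i_N|+C$. Hence the empirical measures of the pairs $(x^i_N,y^i_N)$ are relatively compact for $W_2$. A limit point $\cL_{(X,Y)}$ satisfies $\cL_Y\in\cK$ and
\[
\|X-Y\|=\sd(\nu)\le W_2(\nu,\cK)\le\|X-Y\|.
\]
Thus $\sd(\nu)=W_2(\nu,\cK)$, that is, $D_N\to\cK$. The same display shows that $Y=\Pi X$. We record the consequence: whenever $D_N\to\cK$,
\begin{equation}\label{starN}
\mu^{x_N}\to\nu\ \text{ in }W_2\quad\Longrightarrow\quad\frac1N\sum_i\delta_{(x^i_N,(\Pi_Nx_N)^i)}\to\nu\circ(\mathrm{id},T_\nu)^{-1}.
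\end{equation}

Conversely, $D_N^{\cK}$ is the set $\cC$ of the probability space $\{1,\dots,N\}$, so it satisfies \textbf{(D)}. By Lemma~\ref{geom}(ii), $W_2(\nu,\cK)$ is the distance from the identity to $T_\nu$ in $L^2(\nu)$. Hence $\sd_N(\mu^x)=W_2(\mu^x,\cK)$ for every $x\in(\R^d)^N$. Both functions are $1$-Lipschitz, so approximation by empirical measures gives $D_N^{\cK}\to\cK$.
\end{proof}

\subsection{Proof of Theorem \ref{limit}}

Let $e^i=(\xi^i,B^i,q^i)$ and $P^N=\frac1N\sum_i\delta_{e^i}$. Write $(X^{N,n},K^{N,n})$ for the scheme of the particle system. By symmetry, $\widehat J_N$ and the empirical measure of $(e^i,(X^{N,n,i}_{t_k},K^{N,n,i}_{t_k})_k)$ are functions of $P^N$. Repeat the proof of Lemma~\ref{cont}, with \eqref{starN} in place of \eqref{star}. It gives the following deterministic statement.
\begin{description}
\item[(C)] If $P^N\to P$ weakly and $\int w^4\dd P^N$ is bounded, then this empirical measure converges to $\Theta(P)$, the fourth moments of the states stay bounded, and $\widehat J_N\to\widehat J(P)$.
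\end{description}

\begin{proof}[Proof of i)]
\textbf{Step 1: fixed times.} Let $P$ be the law of $e^1$. By the law of large numbers, \textbf{(C)} applies almost surely. At a grid time $t_k$, the scheme of case (M) with input $e^i$ equals $\Phi(e^i)$ for a Borel map $\Phi$.

The empirical measures of $(e^i,X^{N,n,i}_{t_k})$ and of $(e^i,\Phi(e^i))$ both converge to the law of $(e^1,\Phi(e^1))$. Under any limit point of the empirical measures of $(e^i,X^{N,n,i}_{t_k},\Phi(e^i))$, the last two coordinates are therefore equal. By the fourth moment bounds,
\[
\frac1N\sum_i|X^{N,n,i}_{t_k}-\Phi(e^i)|^2\to0\qquad\text{a.s.\ and in }L^1.
\]
Now use exchangeability, and Lemmas~\ref{linear}(i) and~\ref{cauchy} in both cases. Letting $N\to\infty$ and then $n\to\infty$ proves the first assertion.

\textbf{Step 2: uniformity in time.} We take $i=1$. First,
\[
\theta_N:=\sup_t\big|X^N_t-(X^1_t,\dots,X^N_t)\big|_N\to0\quad\text{in probability.}
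\]
Indeed, there is convergence at each fixed time, and both processes are equicontinuous in probability for $|\cdot|_N$. For $X^N$ this follows from \eqref{kolm} and Kolmogorov's criterion. For the second process it follows from $\E\sup_{|t-s|\le\delta}|X^1_t-X^1_s|^2\to0$ as $\delta\to0$.

Next consider the nondecreasing process \eqref{mono} for the particles $1$ and $2$. By Step 1 and the argument of \eqref{stochint}, its part $S$ converges uniformly in probability to the corresponding part for $(X^1,X^2)$. The whole process converges in probability at each fixed time, and its limit is continuous. By monotonicity it converges uniformly. Therefore
\[
\varepsilon_{N,j}:=\sup_t\Big||X^{N,1}_t-X^{N,j}_t|-|X^1_t-X^j_t|\Big|\to0\quad\text{in probability,}
\]
and the law of $\varepsilon_{N,j}$ is the same for all $j\ge2$.

Fix $\delta>0$ and let $I_N=\{2\le j\le N:\sup_t|X^j_t-X^1_t|\le\delta\}$. The path $X^1$ lies a.s.\ in the support of its law, so $\#I_N/N$ converges a.s.\ to a positive limit. For $j\in I_N$,
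\[
|X^{N,1}_t-X^1_t|\le2\delta+\varepsilon_{N,j}+|X^{N,j}_t-X^j_t|.
\]
Truncate at $1$ and average over $I_N$:
\[
1\wedge\sup_t|X^{N,1}_t-X^1_t|\le2\delta+\frac N{\#I_N}\Big(\frac1N\sum_j1\wedge\varepsilon_{N,j}+\theta_N\Big).
\]
The last term tends to $0$ in probability, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of ii)]
Here Lemma~\ref{geom}(iii) holds with the $x_0,\rho$ of \textbf{(D)} and with $\sQ$ the identity.

Let $U^1,\dots,U^N$ be independent with law $\nu$. For a fixed sample, couple a uniform index $\iota$ with a variable $Y$ of law $\nu$ so that $\|U^\iota-Y\|=W_2(\mu^U,\nu)$. Since $D_N=D_N^{\cK}$, we have $(\Pi_NU)^\iota=\Pi(U^\iota)$. Hence $\|(\Pi_NU)^\iota-T_\nu(Y)\|\le\|U^\iota-Y\|$. By Lemma~\ref{geom}(ii), also $|T_\nu(Y)-T_\nu(U^\iota)|\le|Y-U^\iota|$ for almost every sample. Thus
\[
\big|\Pi_NU-(T_\nu(U^i))_i\big|_N\le2W_2(\mu^U,\nu)\qquad\text{a.s.}
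\]

Let $a_k^2$ be the expected squared $|\cdot|_N$-distance, at time $t_k$, between the particle scheme and the $N$ independent schemes of case (M). Put $\epsilon=N^{-\vartheta_0}$, with $\vartheta_0$ from Lemma~\ref{fg}. That lemma applies to the independent schemes before and after each projection, by Lemma~\ref{moments}.

By \textbf{(A.2)}, the expected squared distance just before $t_{k+1}$ is at most $(1+Ch)a_k^2+Ch\epsilon$. Nonexpansiveness of $\Pi_N$ and the last display then give
\[
a_0\le C\sqrt\epsilon,\qquad a_{k+1}\le(1+Ch)a_k+C\sqrt\epsilon.
\]
So $a_k^2\le C\epsilon h^{-2}$. By Lemmas~\ref{linear}(i) and~\ref{cauchy},
\[
\sup_t\E|X^{N,i}_t-X^i_t|^2\le C(h^{1/3}+\epsilon h^{-2}).
\]
Taking $h$ of order $\epsilon^{3/7}$ gives the claim with $\vartheta=\vartheta_0/7$.
\end{proof}

\begin{proof}[Proof of iii)]
Take arbitrary controls $\mathbf r^N\in\mathcal R_N$. The mean measures of $P^N$ have a fixed $(\xi,B)$-marginal and $\mathcal V$ is compact, so $(P^N)$ is tight. Let $P$ be a limit in distribution along a subsequence.

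By the law of large numbers, the $(\xi,B)$-marginal of $P$ is a.s.\ the product of $\lambda$ and Wiener measure. Under $P^N$, the left side of \eqref{compat} is an average of $N$ bounded variables which, given $\mathcal F_s$, are independent and centered. Its second moment is $O(1/N)$. Hence $P\in\mathcal A$ a.s.

Fix $\varepsilon>0$ and take $n_0,n$ from Lemma~\ref{disc}. The variables $\int w^4\dd P^N$ converge in probability to a constant. Apply Skorokhod's representation theorem to the pairs $(P^N,\int w^4\dd P^N)$, and then \textbf{(C)}. Since $\widehat J_N$ is bounded in $L^2$, we obtain $\E\widehat J_N\to\E\widehat J(P)$. Letting $\varepsilon\to0$,
\begin{equation}\label{Jlim}
J_N(\mathbf r^N)\to\E\,J(P)\ge\min_{\mathcal R}J
\end{equation}
along the subsequence. It follows that $\liminf_N\inf_{\mathcal R_N}J_N\ge\min_{\mathcal R}J$.

If the inputs are independent copies of the input of a strict control $\alpha$, then \eqref{Jlim} gives $J_N\to J(\alpha)$. By Theorem~\ref{approx}, $\limsup_N\inf_{\mathcal U_N}J_N\le\min_{\mathcal R}J$. So both values converge. For asymptotically optimal controls there is equality in \eqref{Jlim}, and therefore $J(P)=\min_{\mathcal R}J$ a.s.
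\end{proof}

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}[Chattering lemma \cite{EKNJ,Meleard}]\label{chatter}
Let $q$ be a progressively measurable process of probability measures on a compact metric space $A$. There are progressively measurable $A$-valued processes $u^j$ such that $\delta_{u^j_t}(\dd a)\,\dd t\to q_t(\dd a)\,\dd t$ in $\mathcal V$ almost surely.
\end{lemma}

\begin{lemma}[Filippov's selection lemma {\cite[Theorem 18.17]{AB}}]\label{select}
Let $\Xi$ be a measurable space and $A$ a compact metric space. Let $F:\Xi\times A\to\R^k$ be measurable in the first variable and continuous in the second. If $y:\Xi\to\R^k$ is measurable and $y(z)\in F(z,A)$ for all $z$, then $y(z)=F(z,u(z))$ for some measurable $u:\Xi\to A$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 24.8]{Rock}}]\label{rock}
Let $G\subset\R^d\times\R^d$ be nonempty and cyclically monotone, that is, $\sum_{i=1}^p\la x_{i+1}-x_i,y_i\ra\le0$ for all $p$ and all $(x_i,y_i)\in G$, with $x_{p+1}=x_1$. Then $G$ lies in the graph of $\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$.
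\end{lemma}

\begin{lemma}[From {\cite[Theorem 1]{FG}}]\label{fg}
There is $\vartheta_0>0$, depending only on $d$, with the following property. If $U^1,\dots,U^N$ are independent with law $\nu$ and $\int|y|^4\dd\nu\le\Lambda$, then $\E W_2^2(\mu^U,\nu)\le C(d,\Lambda)N^{-\vartheta_0}$.
\end{lemma}

\end{document}
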